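# The Price of Unverified Stability: A Dichotomy for Safe Policy Improvement in the Gaussian Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability-based methods certify a policy on the data used to choose it. They inject noise so that the learner extracts at most $\iota$ nats of information under *every* distribution, and then pay about $\sqrt\iota$ standard errors. We ask what can be certified when the learner is arbitrary and merely happens to use $\iota$ nats on the problem at hand. We determine the worst-case answer, up to constants, in the Gaussian model with known covariance, a finite policy class, fixed error levels and a fixed number of guardrails.

With one outcome, a margin of order $\sqrt\iota$ is necessary and sufficient. Every learner can be replaced, on the same data, by an always-valid algorithm that attains this margin without knowing $\iota$. The replacement may return a different policy, and in general we prove only its existence. For a class of learners that includes empirical maximization, penalized plug-in rules and Bayes rules, we give an explicit certificate that matches the learner's actual estimation error, up to a doubly logarithmic factor.

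With two or more guardrails, the necessary and sufficient margin is of order $e^{\iota}$. The lower bound applies to every safe algorithm that returns a member of the class or the baseline.

**Keywords:** Safe Policy Learning, Algorithmic Stability, Max-Information, Selective Inference

## 1 Introduction

An experimenter who chooses among many policies often has one noisy dataset for two tasks. She must find a good policy, and she must show that it meets her guardrails. Splitting the data weakens both steps, and a simultaneous correction pays for every candidate.

Cho, Pop, Evnine and Kallus [1] propose a third option, SNPL, which pays for the *information* that selection extracts from the data. If the max-information is at most $\iota$, critical values of order $\sqrt\iota$ restore validity, however large the class. The bound must hold for every distribution, so SNPL enforces it with noise.

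On a given problem, an ordinary learner may already use little information. For example, it may nearly always pick one of a few dozen good policies out of billions. Information-theoretic bounds then show that it barely overfits [5, 6]. The experimenter cannot invoke them, because the information depends on the unknown distribution. This raises the question behind the stability approach: **must stability be enforced, or is it enough that it happens to hold?**

In this work, we answer this question in the Gaussian model underlying the asymptotic analysis of [1]. We require safety at every parameter. We require power only where the learner uses at most $\iota$ nats and finds a policy that clears its guardrails by a given margin. Table 1 gives the margin needed.

| Information bound | Policy that may be deployed | One outcome | Two or more guardrails |
|---|---|---|---|
| Holds at all parameters [1–3] | The learner's | $O(\sqrt\iota)$ | $O(\sqrt\iota)$ |
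| Holds at the true parameter | The learner's | $\Theta(e^\iota)$ | $\Theta(e^\iota)$ |
| Holds at the true parameter | Any candidate | $\Theta(\sqrt\iota)$ | $\Theta(e^\iota)$ |

*Table 1: Worst-case margin in standard errors, for fixed error levels and a fixed number of guardrails. The last two rows are Theorem 6.*

A margin of $\Delta$ standard errors therefore pays for order $\Delta^2$ nats of unverified selection with one outcome, but for only about $\log\Delta$ nats with two guardrails. The hard instance for two guardrails is a trade-off frontier. Its learner simply maximizes the smaller of the two estimated margins.

**Outline.** Section 2 reviews earlier work, and Section 3 defines the problem. Section 4 constructs confidence bounds for one outcome. Section 5 treats several guardrails, and Section 6 establishes Table 1. All proofs are in Appendix A.

## 2 Related Work

Our question lies between three literatures. To our knowledge, none of them gives the last two rows of Table 1.

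**Stability and information.** Max-information corrections are due to Dwork et al. [2] and Rogers et al. [3], and Zrnic and Jordan [4] develop them for post-selection inference. They require a known bound. Distribution-dependent bounds use mutual information [5, 6], oracle PAC-Bayes priors [7], the set of typical outputs [8], or total variation leakage [9]. Catoni [10] obtains empirical localized bounds for Gibbs learners. Gastpar et al. [11] show that generalization bounds cannot be uniformly tight in overparameterized settings. We determine how much of a distribution-dependent information bound can be turned into a valid certificate.

**Post-selection inference.** Conditional inference is exact in Gaussian models [12–14], but its intervals can have infinite expected length [15]. Locally simultaneous inference [16] and randomized selection [17] address this for winners. Theorem 3 is a new power bound for the classical conditional test. Theorem 4 shows that its exponential dependence on information is unavoidable, even if conditional validity is not required.

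**Safe policy learning.** Thomas et al. [18] certify on held-out data. Andrews and Chen [19] show that certified decisions can be based on confidence sets without loss. They and Bastani et al. [20] show the benefit of choosing a policy with its certificate in mind. For one outcome, Table 1 quantifies this benefit.

**Techniques.** Our injective shift is related to Nazarov's Gaussian surface-area bound [21] and to Ta-Shma's proof of the isolation lemma [22]. Lemma 2(c) uses rejection sampling as in [23], and our lower bounds compare sparse mixtures as in [24].

## 3 Problem Setup and Preliminaries

Let $\pi_0$ be the baseline, $\Pi$ a finite set of other candidates, and $\mathcal S$ the set of guardrails. As in [1], policy $\pi$ meets guardrail $j$ if
$$D_j(\pi)=V_j(\pi)-(1+w_j)V_j(\pi_0)\ge0,$$
where $V_j$ is the policy value and $w_j$ the tolerated relative change. The *margin* of $\pi$ is $\min_jD_j(\pi)$. With one outcome we drop the index $j$.

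**Assumption 1 (Gaussian model).** We observe $X\sim N(\theta,I_d)$ with $\theta\in\mathbb R^d$ unknown. There are known vectors $g_{\pi,j}$ with $0<\|g_{\pi,j}\|\le1$ and $D_j(\pi)=\langle\theta,g_{\pi,j}\rangle$. The estimates are $\hat D_j(\pi)=\langle X,g_{\pi,j}\rangle$.

Any Gaussian vector of estimates with known nonsingular covariance has this form. The unit is the largest standard error, which is of order $n^{-1/2}$ for $n$ observations. Assumption 1 holds throughout, and no constant depends on $d$ or $|\Pi|$.

A *learner* draws $\hat\pi\in\Pi$ from a kernel $q(\cdot\mid X)$. It carries no guarantee.

**Definition 1 (Information at $\theta$).** Let $\pi'$ have the law of $\hat\pi$ and be independent of $X$. The max-information $I^\beta_\theta$ is the least $\iota\ge0$ such that, for all events $E$,
$$P_\theta\big((X,\hat\pi)\in E\big)\le e^{\iota}P_\theta\big((X,\pi')\in E\big)+\beta .$$
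We write $I_\theta$ for the mutual information between $X$ and $\hat\pi$.

### 3.1 Problem Statement

**Definition 2 (Safety and certificates).** An algorithm with output in $\Pi\cup\{\pi_0\}$ is *$\alpha$-safe* if, at every $\theta$, it returns a candidate of negative margin with probability at most $\alpha$. Its *detection rate* is the probability that it does not return $\pi_0$.

With one outcome, a *level-$\alpha$ certificate* is a data-dependent pair $(\tilde\pi,\hat C)\in\Pi\times[-\infty,\infty]$ with $P_\theta(D(\tilde\pi)<\hat C)\le\alpha$ at every $\theta$.

Both may be randomized. Deploying $\tilde\pi$ when $\hat C\ge0$ turns a certificate into a safe algorithm.

**Definition 3 (Price of unverified stability).** Fix $\alpha,\beta>0$ with $\alpha+4\beta<1$. Let $\Delta_k(\iota)$ be the infimum of the $\Delta>0$ with the following property. For every model with $k$ guardrails and every learner, some $\alpha$-safe algorithm has detection rate at least
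$$P_\theta\big(\min_jD_j(\hat\pi)\ge\Delta\big)-4\beta\qquad\text{at every }\theta\text{ with }I^\beta_\theta\le\iota .$$
Define $\Delta_k^{\rm own}(\iota)$ in the same way for algorithms that must return $\hat\pi$ or $\pi_0$.

**Remark 1 (Why not correct for $\iota$ directly?).** The correction in [1] multiplies the test level by about $e^{-\iota}$. Here that is unsafe, because the learner may use far more than $\iota$ nats at other parameters.

## 4 Post-Selection Confidence Bounds for One Outcome

Both constructions move each data point a short distance in favor of one policy. If no two points collide, little probability is lost.

**Lemma 1 (Shift identity).** Let $X=x_0+\sigma\xi$ with $\sigma>0$ and $\xi\sim N(0,I_d)$. Let $G\subseteq\mathbb R^d$ and $\chi:G\to\Pi$ be measurable. Suppose that $y\mapsto y+sg_{\chi(y)}$ is injective on $G$, with image $G^+$. Then
$$P(X\in G^+)=\mathbb E\Big[\mathbf 1_G(X)\exp\Big(-\frac s\sigma\langle\xi,g_{\chi(X)}\rangle-\frac{s^2}{2\sigma^2}\|g_{\chi(X)}\|^2\Big)\Big].$$

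### 4.1 An Explicit Bound for Plug-In Learners

**Definition 4 (Plug-in learner).** A learner is *plug-in* if, for each value of its random seed, it returns the first maximizer of $\langle\Psi(X),g_\pi\rangle+b_\pi$ in a fixed ordering of $\Pi$. Here the $b_\pi$ are constants, and $\Psi$ satisfies $\langle\Psi(x)-\Psi(y),x-y\rangle\ge0$ for all $x,y$.

Taking $\Psi(x)=x$ gives empirical maximization, and adding Gumbel offsets gives the exponential mechanism. Posterior means and least-squares estimates with a convex penalty also qualify, since they are gradients of convex functions.

Algorithm 1 looks for a policy that the learner still selects after the data are moved against that policy.

> **Algorithm 1 (Shift certificate).**
> 1. Fix the learner's seed, giving a deterministic map $A$.
> 2. For $k=1,2,\dots$, set $s_k=2^{-k}$ and $\alpha_k=\alpha/(k(k+1))$.
> 3. For each $k$ and $\pi$ with $A(X-s_kg_\pi)=\pi$, record
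> $$C_{k,\pi}=\hat D(\pi)-\tfrac12s_k\|g_\pi\|^2-s_k^{-1}\log(1/\alpha_k).$$
> 4. Return the largest recorded bound and its policy. If there is none, return any policy with $\hat C=-\infty$.

Only finitely many $k$ can give a nonnegative bound, so a deployment decision needs finitely many reruns.

**Theorem 1 (Certifying the actual estimation error).** For every learner, Algorithm 1 is a level-$\alpha$ certificate. For a plug-in learner, take any $\theta$, $v\in\mathbb R$, $u\ge1$ and $\beta\in(0,1)$, and let $k=\lceil\log_2(2u/\beta)\rceil$. Then
$$P_\theta\Big(\hat C\ge v-u-\frac{4u}{\beta}\log\frac{k(k+1)}\alpha\Big)\ge(1-\beta)\,P_\theta\big(D(\hat\pi)\ge v,\ |\hat D(\hat\pi)-D(\hat\pi)|\le u\big).$$

The algorithm is not told $u$. Any high-probability error bound that happens to hold at $\theta$ can be inserted.

### 4.2 A Bound for Arbitrary Learners

For general learners, we compete with an oracle that knows $\theta$ and may see part of the data.

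**Definition 5 (Oracle shortlist).** Fix $\theta$ and $\tau\in[0,1)$. A *$\tau$-shortlist* is a random nonempty set $T\subseteq\Pi$, coupled with $(X,\hat\pi)$, such that $X=U+\sqrt{1-\tau}\,\xi$ with $\xi\sim N(0,I_d)$ independent of $(U,T)$. Its *width* is
$$\omega(T)=\mathbb E\max_{\pi\in T}\langle\xi,g_\pi\rangle_+ .$$

Any set chosen from $\theta$ and a fraction $\tau$ of the sample is a $\tau$-shortlist. If $|T|\le M$, then $\omega(T)\le\sqrt{2\log(M+1)}$.

**Theorem 2 (Every learner has a certified replacement).** For every learner and all $\alpha,\beta\in(0,1)$, there is a single level-$\alpha$ certificate $(\tilde\pi,\hat C)$, based on $X$ alone, with the following property. For every $\theta$, $v$, $\tau$ and $\tau$-shortlist $T$,
$$P_\theta\Big(\hat C\ge v-\frac{1+\omega(T)}{\beta\sqrt{1-\tau}}\log\frac1{\alpha\beta}\Big)\ \ge\ P_\theta\big(\hat\pi\in T,\ D(\hat\pi)\ge v\big)-2\beta .$$

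Up to a factor depending on $\alpha$ and $\beta$, this one certificate recovers the correction terms of several methods:

- Taking $T=\Pi$ gives simultaneous inference.
- Taking $T=\{\hat\pi\}$, for a learner trained on a fraction $\tau$, gives data splitting.
- Taking $T$ to be the learner's typical outputs at $\theta$ gives uniform convergence over that unknown set.

The next lemma connects shortlists to information.

**Lemma 2 (Information and shortlists).** Let $\beta\in(0,1/2]$.

(a) $I_\theta^\beta\le(I_\theta+1)/\beta$.

(b) If a fixed set $T$ contains $\hat\pi$ with probability at least $1-\beta/2$, then $I_\theta^\beta\le\log(2|T|/\beta)$.

(c) Some $0$-shortlist of size at most $\lceil e^{I^\beta_\theta}/\beta\rceil$ contains $\hat\pi$ with probability at least $1-2\beta$.

Inserting (c) into Theorem 2 gives an information bound that needs no knowledge of the information.

**Corollary 1.** For $\beta\le1/2$, the certificate of Theorem 2 satisfies, for all $\theta$ and $v$,
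$$P_\theta\Big(\hat C\ge v-\frac{1+\sqrt{2I^\beta_\theta+2\log(2/\beta)}}{\beta}\log\frac1{\alpha\beta}\Big)\ge P_\theta\big(D(\hat\pi)\ge v\big)-4\beta .$$

## 5 Safe Policy Learning with Several Guardrails

We first analyze the conditional test of [12, 13]. For guardrail $j$, put $e=g_{\hat\pi,j}/\|g_{\hat\pi,j}\|$, $S=\langle X,e\rangle$ and $R=X-Se$. With $\phi$ the standard normal density, let
$$p_j=\frac{\int_S^\infty\phi(z)\,q(\hat\pi\mid R+ze)\,dz}{\int_{-\infty}^\infty\phi(z)\,q(\hat\pi\mid R+ze)\,dz}.$$

**Theorem 3 (An exponential margin suffices).** For every learner, deploying $\hat\pi$ when $\max_jp_j\le\alpha$ is $\alpha$-safe. For every $\theta$ and $\beta\in(0,1)$, its detection rate is at least
$$P_\theta\Big(\min_jD_j(\hat\pi)\ge\frac{|\mathcal S|\,e^{I^\beta_\theta}}{\beta}\log\frac{|\mathcal S|}{\alpha\beta}\Big)-3\beta .$$

With two guardrails, changing the deployed policy does not remove the exponential.

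**Theorem 4 (An exponential margin is necessary).** For every $\eta\in(0,1)$ there are $c>0$ and $M_0$ such that the following holds for all integers $M\ge M_0$ and all $\delta\in[M^{-3},\eta/4]$. There is a model with two guardrails and $\log|\Pi|\le M^2$, in which we let $\hat\pi$ maximize $\min_j\hat D_j(\pi)$. For every $\alpha$-safe algorithm there are a parameter $\theta$ and a set $T$ of at most $2M$ policies such that:

1. every policy in $T$ has margin $cM/\log^{3/2}(2/\delta)$;
2. $P_\theta(\hat\pi\in T)\ge1-\delta$;
3. the algorithm's detection rate at $\theta$ is at most $\alpha+\eta$.

This remains true if the algorithm also observes an independent $X'\sim N(\theta,I_d/\rho)$ with $0<\rho\le M^{-2}$. It also remains true if the algorithm need only protect the first guardrail but must return $\hat\pi$ or $\pi_0$.

**Why two guardrails differ.** The candidates lie on a line along which one outcome is traded for the other. Two large groups of unsafe policies sit at its ends, and their noisy estimates cover all but a narrow central gap. A policy whose estimate lands in the gap is almost certainly in neither group, so learning is easy. However, its position within the gap says almost nothing about its true value.

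**Mutual information.** Taking $\delta=M^{-3}$ gives
$$I_\theta\le\log2+\log(2M)+\delta\log|\Pi|\le\log M+2 .$$
Hence margins of order $e^{I}/I^{3/2}$ can be uncertifiable when the mutual information is at most $I$. The learner's expected selection bias there is only $O(\sqrt I)$ [5].

**Held-out data.** The observation $X'$ represents extra data amounting to a fraction $\rho$ of the sample. A holdout test certifies margin $\Delta$ once $\rho$ is a large multiple of $\Delta^{-2}$. For fixed $\delta$, Theorem 4 shows that this order is necessary even when the learner uses only $\log\Delta+O(1)$ nats.

## 6 The Price of Unverified Stability

It remains to show that the square root in Corollary 1 cannot be improved.

**Theorem 5 (A square-root margin is necessary).** For every $\eta\in(0,1)$ there is $c>0$ such that the following holds for all large $M$. There is a one-outcome model, in which we let $\hat\pi$ maximize $\hat D(\pi)$. For every $\alpha$-safe algorithm there are a parameter $\theta$ and a set $T$ of at most $2M$ policies such that:

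1. every policy in $T$ has margin at least $c\sqrt{\log M}$;
2. $P_\theta(\hat\pi\in T)\ge1-\eta$;
3. the algorithm's detection rate at $\theta$ is at most $\alpha+\eta$.

**Theorem 6 (Dichotomy).** Under Assumption 1, fix $k$ and $\alpha,\beta>0$ with $\alpha+4\beta<1$. As $\iota\to\infty$,
$$\Delta_1(\iota)=\Theta(\sqrt\iota),\qquad \Delta_k(\iota)=\Theta(e^\iota)\ \ (k\ge2),\qquad \Delta^{\rm own}_k(\iota)=\Theta(e^\iota)\ \ (k\ge1).$$
The algorithms attaining these rates do not use $\iota$.

## 7 Conclusions

With one outcome, stability at the true parameter gives the same order of margin as stability enforced everywhere, provided the deployed policy may change. With two guardrails it gives only an exponential margin, whichever candidate is deployed.

The results have several limits:

- They assume Gaussian estimates with known covariance. We make no finite-sample nonparametric claim.
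- Theorem 2 is an existence result, and the constants are not tuned for practice.
- With several guardrails we study detection, and do not optimize a separate goal outcome.
- The lower bounds do not cover algorithms that deploy mixtures of candidates.

## A Proofs

**Proof of Lemma 1.** By injectivity, $G^+$ is the disjoint union of the translates $\{y\in G:\chi(y)=\pi\}+sg_\pi$. Integrate the density of $X$ over each translate and substitute $x=y+sg_\pi$. The ratio of the densities at $y+sg_\pi$ and at $y$ is the stated exponential. ∎

**Proof of Theorem 1.** Condition on the seed.

*Validity.* For $s=s_k$, define
$$E_k=\sum_\pi\mathbf 1\{A(X-sg_\pi)=\pi\}\exp\big(s\langle X-\theta,g_\pi\rangle-\tfrac12s^2\|g_\pi\|^2\big).$$
The exponential is the likelihood ratio of $N(\theta+sg_\pi,I_d)$ to $N(\theta,I_d)$. Therefore $\mathbb E_\theta E_k=\sum_\pi P_\theta(A(X)=\pi)=1$. If a recorded $C_{k,\pi}$ exceeds $D(\pi)$, then $E_k>1/\alpha_k$. Markov's inequality and $\sum_k\alpha_k=\alpha$ give validity.

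*Injectivity.* Suppose $y+sg_\pi=y'+sg_{\pi'}$ with $\pi=A(y)$ and $\pi'=A(y')$. Optimality gives
$$\langle\Psi(y),g_\pi-g_{\pi'}\rangle+b_\pi-b_{\pi'}\ge0,\qquad\langle\Psi(y'),g_{\pi'}-g_\pi\rangle+b_{\pi'}-b_\pi\ge0 .$$
The left sides sum to $-\langle\Psi(y)-\Psi(y'),y-y'\rangle/s\le0$, so both vanish. Both policies are thus maximizers at both points. The tie-breaking rule forces $\pi=\pi'$, and hence $y=y'$.

*Power.* For the stated $k$, we have $\beta/(4u)<s\le\beta/(2u)$. Let
$$G=\{y:D(A(y))\ge v,\ |\langle y-\theta,g_{A(y)}\rangle|\le u\}.$$
For $y\in G$, the pair $(k,A(y))$ is recorded at the point $y+sg_{A(y)}$. Its bound is at least $v-u-s^{-1}\log(1/\alpha_k)$. Lemma 1 gives
$$P_\theta(X\in G^+)\ge e^{-su-s^2/2}P_\theta(X\in G)\ge(1-\beta)P_\theta(X\in G).\qquad∎$$

**Proof of Theorem 2.** Write $\Lambda=\log(1/(\alpha\beta))$ and $D_\theta(\pi)=\langle\theta,g_\pi\rangle$. Let $\gamma=N(0,I_d)$, and let $\ell_\theta(x)=\exp(\langle\theta,x\rangle-\|\theta\|^2/2)$ be the density of $N(\theta,I_d)$ with respect to $\gamma$.

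*Step 1: reduction to two priors.* We seek a Markov kernel from $\mathbb R^d$ to the compact space $\Pi\times[-\infty,\infty]$ that satisfies two families of constraints.

- Each $\theta$ gives a validity constraint $P_\theta(\hat C>D_\theta(\tilde\pi))\le\alpha$.
- Each $(\theta,v,\tau,T)$ gives a power constraint $P_\theta(\hat C<v-\Lambda/s)\le1-p+2\beta$, where
$$s=\frac{\beta\sqrt{1-\tau}}{1+\omega(T)},\qquad p=P_\theta(\hat\pi\in T,\ D_\theta(\hat\pi)\ge v).$$

We use a standard compactness fact [25, Chapter 2]. The Markov kernels $\mathsf K$ into a compact metric space form a compact set in the weakest topology making the maps $\mathsf K\mapsto\iint f(x)h(a)\,\mathsf K(x,da)\,\gamma(dx)$ continuous for all $f\in L^1(\gamma)$ and continuous $h$.

Each constraint bounds the probability of an open set of outputs. Its left side is therefore affine and lower semicontinuous in the kernel. By compactness, it suffices to satisfy every finite subfamily.

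For a finite subfamily, consider the vectors that dominate some attainable vector of left sides. They form a closed convex set. If the subfamily were infeasible, separation would give nonnegative weights for which every kernel violates the weighted sum of the constraints.

If all the weight is on one family, then $\hat C\equiv-\infty$ or $\hat C\equiv\infty$ satisfies the weighted sum. Otherwise, normalize the weights within each family. This gives finitely supported priors on $\theta$, which we call $\nu_0$ for validity and $\nu_1$ for power. It is enough to find one rule that satisfies both averaged constraints.

*Step 2: the rule.* Put $L_i(x)=\int\ell_\theta(x)\,d\nu_i$ and
$$c_\pi(x)=\sup\Big\{c:\int\mathbf 1\{D_\theta(\pi)<c\}\,\ell_\theta(x)\,d\nu_0\le\alpha L_1(x)\Big\}.$$
By monotone convergence, the inequality also holds at $c=c_\pi(x)$. Return a maximizer $\tilde\pi$ of $c_\pi(X)$, with $\hat C=c_{\tilde\pi}(X)$. The $\nu_0$-average error is at most $\alpha\int L_1\,d\gamma=\alpha$.

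*Step 3: the learner's true value is rarely implausible.* Define
$$H(y,\pi,v)=\int\mathbf 1\{D_\theta(\pi)\ge v\}\,\ell_\theta(y)\,d\nu_1,\qquad r_\theta=P_\theta\big(H(X,\hat\pi,D_\theta(\hat\pi))<\beta L_0(X)\big).$$
Draw $\theta\sim\nu_1$, then $X$, then $\hat\pi$. Given $(X,\hat\pi)$, the ratio $H(X,\hat\pi,D_\theta(\hat\pi))/L_1(X)$ is the upper-tail probability of $D_\theta(\hat\pi)$ at its realized value. It falls below any $z$ with conditional probability at most $z$. Since $X$ has density $L_1$ with respect to $\gamma$,
$$\int r_\theta\,d\nu_1\le\beta\,\mathbb E\big[L_0(X)/L_1(X)\big]=\beta. \tag{1}$$

*Step 4: a short shift produces a certificate.* Fix one power constraint and condition on $(U,T)$. Let
$$G=\{y:\ H(y,\pi,v)\ge\beta L_0(y)\text{ for some }\pi\in T\}.$$
Let $\chi(y)$ be the first maximizer of $L_1(y+sg_\pi)$ over $\pi\in T$.

Take $y\in G$ and put $x=y+sg_{\chi(y)}$. The identity $\ell_\theta(y+sg_\pi)=e^{sD_\theta(\pi)}\ell_\theta(y)$ gives
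$$L_1(x)=\max_{\pi\in T}L_1(y+sg_\pi)\ge e^{sv}\max_{\pi\in T}H(y,\pi,v)\ge\beta e^{sv}L_0(y).$$
The same identity gives
$$\int\mathbf 1\{D_\theta(\chi(y))<v-\Lambda/s\}\,\ell_\theta(x)\,d\nu_0\le e^{sv-\Lambda}L_0(y)\le\alpha L_1(x).$$
Thus $\hat C\ge v-\Lambda/s$ on $G^+$.

*Step 5: the shift is injective.* Suppose $x=y+sg_\pi=y'+sg_{\pi'}$ with $\pi=\chi(y)$ and $\pi'=\chi(y')$. Put $h=s(g_{\pi'}-g_\pi)$. Optimality at $y$ gives $L_1(x)\ge L_1(x+h)$, and optimality at $y'$ gives $L_1(x)\ge L_1(x-h)$.

The function $L_1$ is convex, so both inequalities are equalities. Both policies are then maximizers at both points. Hence $\pi=\pi'$ and $y=y'$.

*Step 6: conclusion.* Apply Lemma 1 given $(U,T)$, with $\sigma=\sqrt{1-\tau}$. Use $e^{-z}\ge1-z_+$ and average over $(U,T)$:
$$P_\theta(\hat C\ge v-\Lambda/s)\ge P_\theta(X\in G)-\frac s\sigma\,\omega(T)-\frac{s^2}{2\sigma^2}\ge P_\theta(X\in G)-\beta .$$
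Since $H$ is nonincreasing in $v$, we have $P_\theta(X\in G)\ge p-r_\theta$. Averaging over the power constraints and using (1) proves the averaged power constraint. ∎

**Proof of Lemma 2.** Let $\bar q$ be the law of $\hat\pi$ at $\theta$, and let $J=\log(q(\hat\pi\mid X)/\bar q(\hat\pi))$. If $\iota\ge0$ and $P(J>\iota)\le\beta$, then $I^\beta_\theta\le\iota$.

(a) We have $P(J<-z)\le e^{-z}$, so $\mathbb EJ_+\le I_\theta+1$. Apply Markov's inequality.

(b) The policies in $T$ with $\bar q(\pi)<\beta/(2|T|)$ have total probability at most $\beta/2$. On the rest of $T$, we have $J\le\log(2|T|/\beta)$.

(c) Let $\iota=I^\beta_\theta$ and $z(x)=\sum_\pi\min\{q(\pi\mid x),e^\iota\bar q(\pi)\}$. Definition 1, applied to the event $\{q>e^\iota\bar q\}$, gives $\mathbb E[1-z(X)]\le\beta$.

Draw $\pi_1,\pi_2,\dots$ i.i.d. from $\bar q$, independently of $X$. Accept $\pi_i$ with probability $\min\{1,q(\pi_i\mid X)/(e^\iota\bar q(\pi_i))\}$. With probability $z(X)$, let $\hat\pi$ be the first accepted draw. Otherwise draw $\hat\pi$ proportionally to $(q(\cdot\mid X)-e^\iota\bar q)_+$. Then $\hat\pi$ has conditional law $q(\cdot\mid X)$.

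The set $T=\{\pi_1,\dots,\pi_M\}$ is independent of $X$, and
$$P(\hat\pi\notin T\mid X)\le1-z+z(1-ze^{-\iota})^M\le1-z+e^\iota/M .$$
Take $M=\lceil e^\iota/\beta\rceil$. Since $M+1\le2e^\iota/\beta$, Corollary 1 follows as well. ∎

**Proof of Theorem 3.** Fix $j$ and put $\vartheta=\langle\theta,e\rangle$. Given $(\hat\pi,R)$, the variable $S$ has density proportional to $\phi(z-\vartheta)q(\hat\pi\mid R+ze)$. Let $F$ be its distribution function.

*Safety.* If $\vartheta<0$, the monotone likelihood ratio gives $p_j\ge1-F(S)$, which is conditionally uniform. Given that $\hat\pi$ equals a particular unsafe policy, apply this to its first violated guardrail.

*Power.* Put $b=\beta/|\mathcal S|$ and $h=be^{-I^\beta_\theta}$. The margin in the theorem is $\Delta=h^{-1}\log(1/(\alpha b))$. If $D_j(\hat\pi)\ge\Delta$, then $\vartheta\ge\Delta$ and
$$p_j=\frac{\int_S^\infty e^{-\vartheta z}\,dF(z)}{\int e^{-\vartheta z}\,dF(z)}\le\frac{e^{-\Delta h}}{F(S-h)} .$$
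Let $z^*$ be the $b$-quantile of $F$, set to $0$ where $F$ is undefined. Then $p_j\le\alpha$ whenever $S\ge z^*+h$.

The events $\{S<z^*\}$, one per guardrail, have total probability at most $\beta$. Now replace $\hat\pi$ by its independent copy $\pi'$. Given $(\pi',R)$, the quantile $z^*$ is fixed and $S$ is normal with unit variance. So $\{z^*\le S<z^*+h\}$ has probability at most $h$.

By Definition 1, the union of these last events over $j$ has true probability at most $e^{I^\beta_\theta}|\mathcal S|h+\beta=2\beta$. ∎

Both lower bounds use the following comparison.

**Lemma 3 (Two sparse mixtures).** Let $0<M\le M'\le N$ with $M<N$, and consider $N$ independent coordinates. Under prior $\nu_1$, each is *good* with probability $M/N$. Under prior $\nu_0$, each is a *decoy* with probability $M'/N$. All other coordinates belong to the *crowd*. Let $f_1,f_0,f$ be the observation densities of these three types. The total variation distance between the two data laws satisfies
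$$\mathrm{TV}^2\le\int\frac{(M'f_0-Mf_1)^2}{Mf_1+(N-M)f}+\frac{M'^2}{N-M}. \tag{2}$$
Call $\theta$ in the support of $\nu_1$ *typical* if it has between $M/2$ and $2M$ good coordinates. For every event $\mathcal B$, possibly randomized, some typical $\theta$ has
$$P_\theta(\mathcal B)\le P_{\nu_0}(\mathcal B)+\mathrm{TV}+4/M .$$

*Proof.* The one-coordinate densities satisfy $N(p_0-p_1)=(M'f_0-Mf_1)-(M'-M)f$. Pinsker's inequality and $\mathrm{KL}\le\chi^2$ give $\mathrm{TV}^2\le\frac N2\int(p_0-p_1)^2/p_1$. Then $(x+y)^2\le2x^2+2y^2$ gives (2).

By Chebyshev's inequality, $\theta\sim\nu_1$ is atypical with probability at most $4/M$. Averaging over typical $\theta$ gives the last claim. ∎

**Proof of Theorem 4.**

*Construction.* Set
$$\lambda=\log(2/\delta),\quad K=5\lambda,\quad a=K/M,\quad t=cM\lambda^{-3/2},\quad N=M+\lceil Me^{M^2/2-2K}\rceil .$$
Here $10\le K\le5\log(2M^3)$. For large $M$, uniformly in $\delta$, we have $a\le1$, $N\le3Me^{M^2/2-2K}$ and $\log N\le M^2$. We take $c\le1/15$.

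Let $e_0,\dots,e_N$ be the standard basis of $\mathbb R^{N+1}$. For policy $k\in\{1,\dots,N\}$, set
$$g_{k,1}=(e_0+e_k)/\sqrt2,\qquad g_{k,2}=(e_0-e_k)/\sqrt2 .$$
Fix $\theta_0=\sqrt2\,t$, so that the two guardrail values of policy $k$ are $t\pm\theta_k/\sqrt2$. The learner minimizes $|X_k|$ over $k\ge1$. The three types are as follows.

- A good policy has $\theta_k=0$, and so has margin $t$.
- A decoy has $\theta_k=-2t$, and so violates the first guardrail.
- A crowd policy has $\theta_k=\pm M$ with a fair sign, and so violates one guardrail.

*The learner succeeds.* At any parameter built from these types, the probability that some crowd coordinate lands in $[-a,a]$ is at most
$$N\cdot2a\phi(0)e^{aM-M^2/2}\le3Ke^{-K}\le\delta/2. \tag{3}$$
Each good coordinate lands there with probability at least $2a\phi(1)\ge0.48a$. At a typical $\theta$, the probability that none does is at most $e^{-0.24K}\le\delta/2$. This proves claims 1 and 2, with $T$ the set of good policies.

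*The priors are close.* Put $r=\sqrt{1+\rho}$, with $\rho=0$ if there are no extra data. The statistic $(X+\rho X')/r\sim N(r\theta,I)$ is sufficient, so it is enough to compare its two laws. Coordinate $0$ has the same law under both priors.

Put $u=2rt$ and $M'=Me^{u^2/2}$. Then
$$M'f_0(y)-Mf_1(y)=M\phi(y)(e^{-uy}-1).$$
Using $\rho M^2\le1$, we also have
$$(N-M)f(y)=(N-M)e^{-r^2M^2/2}\cosh(rMy)\,\phi(y)\ge M\phi(y)\,e^{M|y|-3K}.$$
Note that $ua\le15c\lambda^{-1/2}\le1$. Substitute $y=az$ and use $|e^x-1|\le|x|e^{|x|}$. The integral in (2) is then at most
$$K(ua)^2\int z^2e^{2|z|}\min\{1,e^{10(3-|z|)}\}\,dz\le C_0c^2$$
for an absolute constant $C_0$.

Since $u\le M/10$, the second term in (2) is at most $Me^{M^2/100-M^2/2+2K}$, which tends to $0$. In particular $M'\le N$ for large $M$. Choose $c$ small and then $M_0$ large, so that $\mathrm{TV}\le\eta/2$ and $4/M\le\eta/4$.

*No safe algorithm succeeds.* Let $\mathcal B$ be the event that the algorithm deploys a candidate and that $|X_k|\le a$ for some $k\ge1$.

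With two guardrails, every candidate is unsafe under $\nu_0$, so $P_{\nu_0}(\mathcal B)\le\alpha$. Suppose instead that only the first guardrail is protected and only $\hat\pi$ may be deployed. On $\mathcal B$, the policy $\hat\pi$ is then a decoy unless the event in (3) occurs. In both cases $P_{\nu_0}(\mathcal B)\le\alpha+\delta/2$.

Lemma 3 gives a typical $\theta$ with $P_\theta(\mathcal B)\le\alpha+\delta/2+3\eta/4$. At that $\theta$, no $X_k$ with $k\ge1$ lies in $[-a,a]$ with probability at most $\delta/2$. The detection rate is therefore at most $\alpha+\delta+3\eta/4\le\alpha+\eta$. ∎

**Proof of Theorem 5.**

*Construction.* Let $K=2\log(2/\eta)$ and $\kappa=\eta/(2K)\le1$. Let $\bar\Phi$ be the standard normal tail, and define $b$ by $M\bar\Phi(b)=K$. For large $M$, we have $b\ge\sqrt{\log M}\ge1$. Put
$$B=Me^{-b^2/2},\qquad t=cb,\qquad N=M+\lceil\kappa Be^{8b^2}\rceil,\qquad M'=Be^{(b+2t)^2/2},$$
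with $c\le1/8$. The bound $\bar\Phi(b)\ge\phi(b)/(2b)$ gives $B\phi(0)\le2Kb$. For large $M$, we also have $N\le2\kappa Be^{8b^2}$.

Take $g_k=e_k$ in $\mathbb R^N$. Good, decoy and crowd policies have values $t$, $-t$ and $t-3b$. The centered observations $Y_k=X_k-t-b$ have means $-b$, $-b-2t$ and $-4b$, respectively.

*The learner succeeds.* At a typical $\theta$, the probability that no good $Y_k$ is nonnegative is at most $e^{-K/2}=\eta/2$. The probability that some crowd $Y_k$ is nonnegative is at most
$$N\bar\Phi(4b)\le\frac{\kappa B\phi(0)}{2b}\le\eta/2 .$$
So $\hat\pi$ is good with probability at least $1-\eta$.

*The priors are close.* In the centered variable,
$$M'f_0-Mf_1=B\phi(y)e^{-by}(e^{-2ty}-1),\qquad Mf_1+(N-M)f\ge\kappa B\phi(y)\max\{e^{-by},e^{-4by}\}.$$
With $z=by$, the integral in (2) is at most
$$\frac{B\phi(0)}{\kappa b}\int4c^2z^2e^{-|z|/2}\,dz\le\frac{256Kc^2}{\kappa}.$$
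The second term in (2) is at most $(B/\kappa)e^{(b+2t)^2-8b^2}$, which tends to $0$. In particular $M'\le N$ for large $M$.

Choose $c$ small and $M$ large, so that $\mathrm{TV}+4/M\le\eta$. Every candidate is unsafe under $\nu_0$. Applying Lemma 3 to the event of deployment completes the proof. ∎

**Proof of Theorem 6.** The upper bounds are Corollary 1 and Theorem 3.

For the lower bounds, take
$$\eta=\min\{\beta/2,\ (1-\alpha-4\beta)/3\},\qquad\delta=\eta/4,\qquad M=\lfloor\beta e^\iota/4\rfloor .$$
At the parameters given by Theorems 4 and 5, Lemma 2(b) yields $I^\beta_\theta\le\log(4M/\beta)\le\iota$.

Suppose $\Delta$ is at most the margin in the relevant theorem. Definition 3 then requires a detection rate of at least $1-\eta-4\beta>\alpha+\eta$, which is impossible. The two margins are of order $M\asymp e^\iota$ and $\sqrt{\log M}\asymp\sqrt\iota$.

For $k>2$, repeat a guardrail. For $k\ge2$, use $\Delta_k^{\rm own}\ge\Delta_k$. For $\Delta_1^{\rm own}$, use the last statement of Theorem 4. ∎
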